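# Asynchronous Network Utility Maximization with $\tilde O(\varepsilon^{-1/2})$ Messages per Source–Link Pair on Average

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the number of messages needed to solve network utility maximization (NUM) problems with concave nondecreasing utilities. We give a randomized event driven algorithm that uses no clock, tolerates arbitrary finite delays, and never overloads a link. The nodes must know bounds on the network size and on the numerical range of the data, and these bounds enter the cost only through their logarithms. On any network with $m$ source–link pairs, the algorithm reaches expected error $\varepsilon$, relative to the utility lost by halving the optimal rates, with an expected total of $\tilde O(m\varepsilon^{-1/2})$ point-to-point messages of logarithmic length. The total falls to $\tilde O(m\varepsilon^{-1/4})$ when the relative curvature of the utilities lies between two known positive constants, as it does for logarithmic utilities. Periodic protocols need $\Omega(m\varepsilon^{-1})$ and $\Omega(m\varepsilon^{-1/2})$ messages, respectively, in the worst case. In exchange for the saving, temporary cluster heads collect nearby data and solve convex quadratic programs.

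## I. INTRODUCTION

Rate control in a communication network can be posed as the maximization of the total utility of the sources under link capacity constraints [1]. When the nodes run on batteries, a distributed solver should be judged by the number of messages it sends. This motivated event triggered methods for NUM [2]–[4]. Meng and Chen [3] proved that an event triggered gradient iteration converges to the minimizer of a barrier function, and used it to obtain any prescribed accuracy. Their theorem requires twice differentiable, strictly concave utilities, a step length tied to a global Hessian bound, and immediate delivery of messages. It does not bound the number of messages, and the saving is shown by simulation.

Quantitative bounds are known for methods that work in rounds. The dual method of [5] has rate $O(1/k)$, with constants that depend on the network. For $\alpha$-fair utilities, the methods of [6], [7] reduce the dependence on the network to logarithmic factors. At relative error $\varepsilon$, the best bounds we know in the literature are $\tilde O(1/\varepsilon)$ iterations, due to Criado, Martínez-Rubio and Pokutta [8] for logarithmic utilities and to Diakonikolas and Kornowski [9] for linear utilities. The latter bound is nearly optimal for deterministic methods based on matrix–vector products [9]. Each iteration involves all $m$ source–link pairs, so implementing these products by messages costs $\tilde O(m/\varepsilon)$.

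The closest work in technique is that of Kuhn, Moscibroda and Wattenhofer [10]. They solve packing programs separately on random clusters of radius $\tilde O(1/\varepsilon)$, and collecting the data with short messages again costs $\tilde O(m/\varepsilon)$. Clusters and hierarchies are also used to organize distributed solvers in [11], [12].

In this paper we go below $m/\varepsilon$ on every network. We replace the barrier iteration of [3] by an iteration that runs only on the boundaries of random clusters of radius about $r$. Collecting the data at the cluster heads costs $\tilde O(mr)$ messages. A node lies near a boundary with probability $O(1/r)$, which has two consequences. One boundary iteration costs only $\tilde O(m)$ messages, although they travel far. Also, only a fraction $O(1/r)$ of the utility is at stake, so $T$ iterations leave an error of $\tilde O(1/(rT))$. Taking both $r$ and $T$ near $\varepsilon^{-1/2}$ gives the general bound.

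The main contributions are as follows:

- an always feasible asynchronous algorithm that sends $\tilde O(m\varepsilon^{-1/2})$ messages in expectation, for concave nondecreasing utilities with known bounds on the data (Assumption 1, Theorem 3(a));
- the bound $\tilde O(m\varepsilon^{-1/4})$ when, in addition, the relative curvature is bounded above and below (Assumption 2, Theorem 3(b));
- a polynomial separation, in both settings, from the worst-case cost of every periodic protocol (Proposition 1).

Several tools are borrowed. The clustering is the random shift method of [13], [14]. The boundary iteration is the sharing form of the alternating direction method of multipliers (ADMM) [15], with an ergodic analysis as in [16]. Adaptive penalties appear in [17], although the threshold rule used here is different. Our sampling of the utilities follows the ideas of piecewise linear scaling [18] and iterative refinement [19]. Rounds are simulated without a clock as in [20].

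*Notation:* Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. A *grid point* is an integer multiple of a number $\eta>0$ fixed below, and $\lfloor x\rfloor_\eta$ is the largest grid point not exceeding $x$. The indicator of an event $\mathcal A$ is $1_{\mathcal A}$. The symbol $\tilde O$ hides powers of $\log H$, with $H$ as in Assumption 1, and $O_\kappa$ hides constants depending only on $\kappa$.

## II. MATHEMATICAL BACKGROUND

This section collects two tools, with proofs of the versions we need.

### A. Random Clusters

Consider an undirected graph whose nodes have distinct identifiers, and fix an integer $r\ge10$. Each node $u$ draws an independent integer shift $X_u\ge 0$ with $\Pr(X_u\ge k)=(1-1/r)^k$ for $k=0,1,\dots$. The *score* of $u$ at a node $v$ of the same component is $X_u-\operatorname{dist}(u,v)$.

Node $v$ joins the cluster of the node with the highest score at $v$, with ties resolved in favor of the smaller identifier. That node is the *head* of the cluster. Let $K_v$ be the number of clusters containing a node within distance two of $v$. The following is a discrete version of results in [13], [14].

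**Lemma 1:** For any nonnegative shifts, if $v$ joins $u$, then $\operatorname{dist}(u,v)\le X_u$ and every node on a shortest path from $v$ to $u$ joins $u$. For the random shifts above,

$$\Pr(K_v>t)\le(5/r)^t\quad(t=1,2,\dots),\qquad \mathbb E[K_v-1]\le 10/r. \tag{1}$$

*Proof.* The score of $v$ at itself is nonnegative, which gives the distance bound. A step from $v$ toward $u$ raises the score of $u$ by one and every other score by at most one, so $u$ remains the winner.

If the cluster of $u$ comes within distance two of $v$, then the score of $u$ at $v$ is within 4 of the best score at $v$. Hence $K_v>t$ forces the $t+1$ best scores at $v$ to differ by at most 4.

Condition on the set of the $t$ best candidates and on the shifts of all other nodes. For each $u$ in this set, the condition has the form $X_u\ge b_u$ for an integer $b_u\ge0$, and the shift $b_u$ already gives a score at least that of candidate $t+1$. The excesses $X_u-b_u$ are independent and have the original geometric law. Each is at most 4 with probability $1-(1-1/r)^5\le5/r$. This proves the tail bound, and summing over $t\ge1$ gives the expectation. ■

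### B. Piecewise Linear Models

Let $I$ be a compact interval whose endpoints are distinct grid points. Let $\varphi:I\to\mathbb R$ be concave with Lipschitz constant $\Gamma\ge2$. Given a grid point $s\in I$, take as *samples* the point $s$, the endpoints of $I$, and those points $s\pm2^k\eta$, $k=0,1,\dots$, that lie in $I$.

The *model of $\varphi$ at $s$* is the least concave function $M$ on $I$ with $M(y)\ge\lfloor\varphi(y)\rfloor_\eta$ at every sample $y$.

**Lemma 2:** The model satisfies $M\le\varphi$, and for every $w\in I$,

$$M\Big(\frac{s+w}2\Big)\ge\frac{\varphi(s)+\varphi(w)}2-2\Gamma\eta .$$

*Proof.* The first claim holds because $\varphi$ is concave and dominates the rounded values.

Suppose $|w-s|\ge\eta$. Then some sample $y$ lies between $(s+w)/2$ and $w$. Let $\psi$ be the affine function that agrees with $\varphi$ at $s$ and $w$. Concavity of $\varphi$ gives $M\ge\psi-\eta$ at $s$ and $y$. Concavity of $M$ extends this inequality to $(s+w)/2$.

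Suppose $|w-s|<\eta$. Then $(s+w)/2$ lies between $s$ and a sample at distance $\eta$ from $s$. Thus $M((s+w)/2)\ge\varphi(s)-\Gamma\eta-\eta$, while $(\varphi(s)+\varphi(w))/2\le\varphi(s)+\Gamma\eta/2$. ■

## III. PROBLEM FORMULATION

A network has $S$ sources and $L$ links. Source $i$ uses a nonempty set $\mathcal L_i$ of links. Link $j$ has capacity $c_j$ and serves a nonempty set $\mathcal S_j$ of sources. With the routing matrix $R\in\{0,1\}^{L\times S}$, the NUM problem is

$$\text{maximize } U(s)=\sum_{i=1}^S U_i(s_i)\quad\text{subject to } Rs\le c,\ s\ge0. \tag{2}$$

Each $U_i$ is concave, nondecreasing and finite on $(0,\infty)$, and $U_i(0)=\lim_{x\downarrow0}U_i(x)$ may be $-\infty$.

The *communication graph* joins source $i$ to link $j$ whenever $j\in\mathcal L_i$. It has $m$ edges, and $S+L\le2m$. Initially a node knows its incident edges, its own utility or capacity, and the common parameters below. Messages on an edge arrive in order, after arbitrary finite delays. Every traversal of an edge counts as one message, so a broadcast counts once per recipient and a relayed message once per hop. Local computation is exact and is not charged.

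Fix an optimal solution $s^*$ and define

$$\Delta(s)=U(s^*)-U(s),\qquad \lambda_i=U_i(s_i^*)-U_i(s_i^*/2),\qquad \Lambda=\sum_i\lambda_i .$$

The goal is $\Delta(s)=O(\varepsilon\Lambda)$. For nonnegative utilities, $\Lambda\le U(s^*)/2$, so this implies the usual relative guarantee. For $U_i=\omega_i\ln s_i$, one has $\Lambda=\ln2\sum_i\omega_i$. By concavity,

$$U_i((1-t)s_i^*)\ge U_i(s_i^*)-2t\lambda_i\qquad(0\le t\le 1/2). \tag{3}$$

**Assumption 1:** All nodes know $\varepsilon\in(0,1/4]$ and powers of two $H\ge N\ge8$ with the following properties:

- the identifiers are distinct integers in $[1,N]$, and $\varepsilon\ge1/N$;
- $1\le c_j\le N$ for every link $j$;
- $|U_i|\le H$ on $[N^{-3},N]$ for every source $i$, and $\Lambda\ge1/H$.

The next assumption is needed only for the sharper bound.

**Assumption 2:** Each $U_i$ is twice continuously differentiable on $(0,\infty)$ with $U_i'>0$, and for a known $\kappa\ge1$,

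$$1/\kappa\le -xU_i''(x)/U_i'(x)\le\kappa\qquad(x>0).$$

*Remark 1:* The $\alpha$-fair utilities are given by $U_i'(x)=\omega_ix^{-\alpha}$. For fixed $\alpha\ge0$ and weights in $[1/N,N]$, their standard forms allow $H=N^{O(1)}$. For $\alpha>0$ they satisfy Assumption 2 with $\kappa=\max\{\alpha,1/\alpha\}$.

Increasing $H$ preserves Assumption 1. We therefore take $H$ larger than a suitable constant, which may depend on $\kappa$ when Assumption 2 is used. Put

$$\ell=\log_2H,\qquad \eta=H^{-10},\qquad I=\Big[\frac1{2N^2},N\Big],\qquad \hat c_j=\lfloor c_j\rfloor_\eta,\qquad \mathcal F=\{s\in I^S:Rs\le\hat c\}.$$

Then $\varepsilon\Lambda\ge H^{-2}$, and $0\le\Delta\le2H^2$ on $\mathcal F$. The slope of $U_i$ on $I$ is at most that of its chord over $[1/(4N^2),1/(2N^2)]$, and hence at most $8HN^2\le H^4$.

Rounding a point of $\mathcal F$ down to the grid therefore keeps it in $\mathcal F$ and loses at most $H^{-5}$ in utility. The model $M_i$ of $U_i$ at a grid point $s_i\in I$ has $O(\ell)$ samples and satisfies $|M_i|\le H$. By Lemma 2,

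$$\sum_iM_i\Big(\frac{s_i+w_i}2\Big)\ge\frac{U(s)+U(w)}2-2H^{-5}\qquad(w\in I^S). \tag{4}$$

Finally, let $s^\circ=(1-\varepsilon)s^*+(\varepsilon/N)\mathbf 1$. Since $|\mathcal S_j|\le N-1$ and $c_j\ge1$, its load on link $j$ is at most $c_j-\varepsilon/N\le\hat c_j$. Together with (3) and monotonicity, this gives

$$s^\circ\in\mathcal F,\qquad s^\circ_i\ge N^{-2},\qquad \Delta(s^\circ)\le2\varepsilon\Lambda. \tag{5}$$

## IV. CONVERGENCE ANALYSIS FOR CLUSTER BOUNDARY ALGORITHMS

The algorithm works in stages. A stage starts from a vector $s\in\mathcal F$ of grid points, clusters the communication graph as in Section II-A, forms the models $M_i$ at $s_i$, and computes a new vector $s^+$. We first analyze the iteration between the heads and then apply it in two ways.

### A. Boundary Iteration

Suppose each cluster $C$ has a nonempty compact convex set $\mathcal X_C$ and a continuous concave function $f_C$ on it. The clusters are coupled through *ports*. Port $v$ has a coordinating node and is attached to $k_v\ge2$ clusters. Each attached cluster has an affine map $y_{vC}:\mathcal X_C\to[-1,1]$. Write

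$$f(x)=\sum_Cf_C(x_C),\qquad g_v(x)=\sum_Cy_{vC}(x_C).$$

The aim is to maximize $f$ subject to $g_v=0$ for all $v$.

Each attached head keeps a target $a_{vC}$, together with copies of a backlog $u_v$ and a penalty $\rho_v$. Initially $a_{vC}=u_v=0$ and $\rho_v=\rho_v^0>0$. In iteration $t=1,\dots,T$, the head of $C$ computes

$$x_C^t\in\arg\max_{x\in\mathcal X_C}\Big\{f_C(x)-\sum_v\frac{\rho_v}2\big(y_{vC}(x)-a_{vC}+u_v\big)^2\Big\}, \tag{6}$$

with ties resolved by a fixed rule. It sends $\hat y_{vC}=\lfloor y_{vC}(x_C^t)\rfloor_\eta$ to the coordinator of $v$, which returns the sum of the $k_v$ values received. The heads then set

$$e_v=\frac1{k_v}\sum_C\hat y_{vC},\qquad a_{vC}\leftarrow\hat y_{vC}-e_v,\qquad u_v\leftarrow u_v+e_v, \tag{7}$$

and apply the event rule

$$\text{if } |u_v|\ge5,\ \text{ then } u_v\leftarrow u_v/2 \text{ and } \rho_v\leftarrow2\rho_v. \tag{8}$$

Rule (8) preserves the price $\rho_vu_v$ and lets each port find the scale of its own price. Let $\bar x=T^{-1}\sum_tx^t$, and let $\bar\rho_v$ be the final penalty.

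**Lemma 3:** Suppose $10\eta T\le1$. Let $z\in\prod_C\mathcal X_C$ satisfy $g_v(z)=0$ for all $v$, and put $\zeta_v=(y_{vC}(z_C))_C$. For any numbers $\pi_v$ with $|\pi_v|\le\rho_v^0$,

$$f(z)-f(\bar x)+\sum_v\pi_vg_v(\bar x)+\frac1T\sum_vk_v(\bar\rho_v-\rho_v^0)\le\sum_v\Big[\frac{\rho_v^0\|\zeta_v\|^2+k_v\pi_v^2/\rho_v^0}{2T}+11\eta k_v\rho_v^0\Big]. \tag{9}$$

Moreover, for each port,

$$|g_v(\bar x)|\le\frac{k_v}T\Big(6+3\log_2\frac{\bar\rho_v}{\rho_v^0}\Big). \tag{10}$$

*Proof.* Since $|e_v|\le1$, every iteration starts with $|u_v|<5$, $|a_{vC}|\le2$ and $\sum_Ca_{vC}=0$.

Write $y_{vC}=y_{vC}(x_C^t)$. Optimality in (6) along the segment from $x^t_C$ to $z_C$, together with concavity of $f_C$, gives

$$f(z)-f(x^t)\le\sum_v\rho_v\sum_C(y_{vC}-a_{vC}+u_v)(\zeta_{vC}-y_{vC}).$$

Each product is 10-Lipschitz in $y_{vC}\in[-1,1]$. Replacing $y$ by $\hat y$ thus changes the right side by at most $10\eta\sum_vk_v\bar\rho_v$.

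Fix a port and omit its index. Let $a',u'$ be the values after (7), and define the Lyapunov function

$$V(a,u,\rho)=\frac\rho2\|a-\zeta\|^2+\frac k{2\rho}(\rho u-\pi)^2 .$$

The vectors $a$, $a'$ and $\zeta$ have zero sum, and $\hat y=a'+e\mathbf 1$. Therefore

$$\begin{aligned}\rho\sum_C(\hat y_C-a_C+u)(\zeta_C-\hat y_C)+\pi ke&=\rho\langle a'-a,\zeta-a'\rangle+k\rho(u'-u)(\pi/\rho-u')\\&\le V(a,u,\rho)-V(a',u',\rho).\end{aligned}$$

The last step applies $2\langle b'-b,p-b'\rangle\le\|b-p\|^2-\|b'-p\|^2$ to each term.

Now suppose (8) fires. The vector $a'-\zeta$ is the orthogonal projection of $\hat y-\zeta$ onto the zero-sum subspace, so $\|a'-\zeta\|^2\le4k$. The first term of $V$ thus rises by at most $2k\rho$. Since $|u'|\ge5$ and $|\pi|\le\rho$, the second term falls by

$$\frac{k\rho}4(u'-\pi/\rho)^2\ge4k\rho.$$

Hence $V$ falls by at least $2k$ times the increase of $\rho$.

Summing over ports and iterations, and using $V\ge0$, we get

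$$\sum_t\Big[f(z)-f(x^t)+\sum_v\pi_vk_ve_v^t\Big]+2\sum_vk_v(\bar\rho_v-\rho_v^0)\le\sum_vV_v(0,0,\rho_v^0)+10\eta T\sum_vk_v\bar\rho_v .$$

Inequality (9) follows from concavity of $f$ and the two bounds

$$|k_ve_v^t-g_v(x^t)|\le k_v\eta,\qquad 10\eta T\bar\rho_v\le\bar\rho_v-\rho_v^0+10\eta T\rho_v^0.$$

Finally, $\sum_te_v^t$ equals the final backlog plus the amounts removed by (8). The rule fires $\log_2(\bar\rho_v/\rho_v^0)$ times and each time removes less than 3 in absolute value. The final backlog is less than 5 in absolute value, and $\eta T\le1$. This proves (10). ■

### B. Shared Link Protocol

In this protocol a head controls the sources of its cluster. Let $k_j$ be the number of clusters that meet $\mathcal S_j$. Link $j$ is *shared* if $k_j\ge2$. Each shared link is a port and is its own coordinator. Set

$$T=\Big\lceil4000\,\ell^2\max\Big\{1,\frac1{\varepsilon r}\Big\}\Big\rceil,\qquad \mu=\frac{400\ell^2}T,\qquad\rho_j^0=\eta .$$

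Then $\mu\le1/10$, $\mu/r\le\varepsilon/10$ and $T\le H^2$. Every shared link holds back the fraction $\mu$ of its capacity.

The variables of $\mathcal X_C$ are rates $x_i\in I$ for the sources in $C$, and shares $b_{jC}\in[0,1]$ for the shared links they use. For the links used by these sources, the constraints are

$$\sum_{i\in\mathcal S_j}x_i\le\hat c_j\quad(j\text{ not shared}),\qquad\sum_{i\in\mathcal S_j\cap C}x_i\le b_{jC}\,\hat c_j\quad(j\text{ shared}).$$

Take $f_C=\sum_{i\in C}M_i(x_i)$ and $y_{jC}=b_{jC}-(1-\mu)/k_j$. The output is $s_i^+=\lfloor\bar x_i\rfloor_\eta$.

**Theorem 1:** Let Assumption 1 hold, and let $\mathcal A$ be the event that $K_v\le8\ell$ for all nodes $v$. On $\mathcal A$, the shared link protocol yields $s^+\in\mathcal F$. Furthermore,

$$\mathbb E[\Delta(s^+)1_{\mathcal A}]\le\tfrac12\Delta(s)+3\varepsilon\Lambda .$$

*Proof.* Let $\chi_i=1$ if source $i$ uses a shared link, and let $\chi_i=0$ otherwise. If $\chi_i=1$, then $K_i\ge2$. So $\mathbb E\chi_i\le5/r$ by (1), whatever the length of the route.

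Put $w_i=(1-2\mu\chi_i)s_i^\circ$. By (5), $w\in\mathcal F$. Also $w_i\ge(1-\varepsilon-2\mu\chi_i)s_i^*$, so (3) gives

$$\Delta(w)\le2\varepsilon\Lambda+4\mu\sum_i\chi_i\lambda_i. \tag{11}$$

The rates $(s+w)/2$ lie in $\mathcal F$ and load each shared link by at most $(1-\mu)\hat c_j$. We can therefore choose shares that cover the loads of the clusters and sum to exactly $1-\mu$. This defines a point $z$ with $g_j(z)=0$ for every port $j$.

Apply (9) with $\pi=0$. Since $\|\zeta_j\|^2\le k_j$ and $\sum_jk_j\le m\le H^2$,

$$f(z)-f(\bar x)+\frac1T\sum_jk_j(\bar\rho_j-\eta)\le H^2\eta. \tag{12}$$

Because $|f|\le H^2$, this implies $\bar\rho_j\le\eta+T(2H^2+1)\le H^5$. Thus (8) fires at most $15\ell$ times at each link. On $\mathcal A$ we have $k_j\le8\ell$, and (10) gives

$$|g_j(\bar x)|\le8\ell(6+45\ell)/T\le\mu .$$

The averaged shares of each shared link therefore sum to at most one. The other capacity constraints hold throughout $\prod_C\mathcal X_C$. Hence $s^+\in\mathcal F$.

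Using $M_i\le U_i$, (12) and (4), we obtain on $\mathcal A$

$$U(s^+)\ge f(\bar x)-H^{-5}\ge\tfrac12\big(U(s)+U(w)\big)-4H^{-5}.$$

With (11), this reads

$$\Delta(s^+)\le\tfrac12\Delta(s)+\varepsilon\Lambda+2\mu\sum_i\chi_i\lambda_i+4H^{-5}.$$

The right side is nonnegative for every clustering. Its third term has expectation at most $10\mu\Lambda/r\le\varepsilon\Lambda$, and its last term is at most $\varepsilon\Lambda$. ■

*Remark 2:* A link negotiates with at most $8\ell$ clusters, however many sources use it. For this reason the number of iterations has no polynomial dependence on the number of sources per link.

### C. Shared Source Protocol

Under Assumption 2, a nearly optimal rate vector is close to the optimum in a weighted sense, and each source can estimate its own price. To use these facts, we place the ports at the sources.

A head now enforces the capacities of the links in its cluster. Let $C(i)$ be the cluster of source $i$. For each cluster $C\ne C(i)$ that contains a link of $\mathcal L_i$, create a port $v=(i,C)$. It is coordinated by $i$ and attached to $C(i)$ and $C$. Source $i$ has $n_i\le K_i-1$ ports.

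The set $\mathcal X_C$ has a variable $x_{iC}\in I$ for each source that lies in $C$ or uses a link of $C$. Its constraints are

$$\sum_{i\in\mathcal S_j}x_{iC}\le\hat c_j\quad(\text{links } j\in C),\qquad s_i/2\le x_{iC}\le2s_i\quad(\text{if } n_i\ge1).$$

Take $f_C=\sum_{i\in C}M_i(x_{iC})$. Let $\sigma_i$ be the least integer power of two that is at least $\eta+s_iU_i'(s_i/2)$. For $v=(i,C)$, set

$$y_{v,C(i)}=\frac{x_{i,C(i)}}{s_i}-1,\qquad y_{vC}=1-\frac{x_{iC}}{s_i},\qquad\rho_v^0=\frac{\sigma_i}{\sqrt\varepsilon}.$$

The output is $s_i^+=\lfloor\min_C\bar x_{iC}\rfloor_\eta$.

**Theorem 2:** Let Assumptions 1 and 2 hold. There is a constant $A\ge10$, depending only on $\kappa$, with the following property. If

$$r\ge A,\qquad T=\Big\lceil A\max\Big\{1,\frac1{r\sqrt\varepsilon}\Big\}\Big\rceil,$$

then the shared source protocol yields $s^+\in\mathcal F$ for every clustering, and

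$$\mathbb E\,\Delta(s^+)\le\tfrac34\Delta(s)+3\varepsilon\Lambda .$$

*Proof.* Feasibility holds because every link is enforced by one head and every source takes the least of its copies.

We first prove three estimates that do not involve the clustering. Assumption 2 gives $U_i'(x)\le(y/x)^\kappa U_i'(y)$ for $0<x\le y$. Let $s^\dagger$ maximize $U$ over $\mathcal F$, so that $\Delta(s^\dagger)\le2\varepsilon\Lambda$ by (5). Define

$$\nu_i=s_iU_i'(s_i),\qquad \tilde s_i=\min\{s_i^\dagger,3s_i\},\qquad d_i=\frac{\tilde s_i-s_i}{2s_i}\in[-\tfrac12,1],$$

$$B_i=U_i(s_i^\dagger)-U_i(s_i)-U_i'(s_i^\dagger)(s_i^\dagger-s_i).$$

Optimality of $s^\dagger$ gives $\sum_iB_i\le U(s^\dagger)-U(s)\le\Delta(s)$. With integrals over the interval between $s_i$ and $s_i^\dagger$,

$$B_i=\int|x-s_i|\,(-U_i''(x))\,dx\ge\frac1\kappa\int|x-s_i|\frac{U_i'(x)}x\,dx .$$

For $x\le3s_i$ we have $U_i'(x)/x\ge3^{-\kappa-1}U_i'(s_i)/s_i$. For $x\ge3s_i$ we have $(x-s_i)/x\ge2/3$. Integrating over these two ranges gives the first two estimates:

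$$\nu_id_i^2\le\frac{\kappa\,3^{\kappa+1}}2B_i,\qquad U_i(s_i^\dagger)-U_i(\tilde s_i)\le\frac{3\kappa}2B_i. \tag{13}$$

For the third, Assumption 2 implies $U_i'(x)\to\infty$ as $x\downarrow0$. Hence $s^*>0$, since otherwise a small step toward $\mathbf 1/N$ would increase $U$. Put

$$p_i=U_i'(s_i^*),\qquad Q_i=U_i(s_i^*)-U_i(s_i)+p_is_i.$$

By concavity, $Q_i\ge p_is_i^*\ge0$. If $s_i\ge s_i^*/2$, then $\nu_i\le2^\kappa p_is_i$. Otherwise,

$$\nu_i\le2^\kappa s_iU_i'(2s_i)\le2^\kappa\big(U_i(2s_i)-U_i(s_i)\big)\le2^\kappa Q_i .$$

Optimality of $s^*$ and concavity give $\sum_ip_is_i\le\sum_ip_is_i^*\le2\Lambda$. Therefore

$$\sum_i\nu_i\le2^\kappa\sum_i(Q_i+p_is_i)\le2^\kappa\big(\Delta(s)+4\Lambda\big). \tag{14}$$

We have $\sigma_i\le2\eta+2^{\kappa+1}\nu_i$ and $2\eta S\le\varepsilon\Lambda$. So (13) and (14) provide a constant $A_0$, depending only on $\kappa$, such that

$$\sum_i\sigma_i\Big(\frac{d_i^2}{\sqrt\varepsilon}+2\sqrt\varepsilon\Big)\le\frac{A_0}{\sqrt\varepsilon}\big(\Delta(s)+\varepsilon\Lambda\big). \tag{15}$$

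Choose $A=40(A_0+\kappa)$. Since $H$ is large, $T\le H^2$.

Now fix a clustering. Put $w_i=s_i^\dagger$ if $n_i=0$, and $w_i=\tilde s_i$ otherwise. Then $w\in\mathcal F$, and (13) gives

$$\Delta(w)\le2\varepsilon\Lambda+\frac{3\kappa}2\sum_in_iB_i. \tag{16}$$

Let $z$ assign $(s_i+w_i)/2$ to every copy of source $i$. This point satisfies the constraints of every cluster. At each port $v$ of source $i$, it has $g_v(z)=0$ and $\|\zeta_v\|^2=2d_i^2$.

For such a port, set $\pi_v=\sigma_i$ if $g_v(\bar x)>0$, and $\pi_v=0$ otherwise. The slope of $U_i$ on $[s_i/2,2s_i]$ is at most $\sigma_i/s_i$. Passing from $\bar x_{i,C(i)}$ to the least copy therefore loses at most the sum of $\pi_vg_v(\bar x)$ over the ports of $i$. Using (9) and $22\eta T\le\varepsilon$, we get

$$\begin{aligned}U(s^+)&\ge f(\bar x)-\sum_v\pi_vg_v(\bar x)-H^{-5}\\&\ge f(z)-\frac1T\sum_in_i\sigma_i\Big(\frac{d_i^2}{\sqrt\varepsilon}+2\sqrt\varepsilon\Big)-H^{-5}.\end{aligned}$$

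Bound $f(z)$ by (4) and (16). In the resulting estimate only the $n_i$ are random, and $\mathbb En_i\le10/r$ by (1). With (15), $r\ge A$ and $rT\ge A/\sqrt\varepsilon$, we conclude that

$$\mathbb E\,\Delta(s^+)\le\frac12\Delta(s)+\varepsilon\Lambda+\frac{8\kappa}A\Delta(s)+\frac{10A_0}A\big(\Delta(s)+\varepsilon\Lambda\big)+3H^{-5}.$$

By the choice of $A$, this is at most $\frac34\Delta(s)+3\varepsilon\Lambda$. ■

## V. EVENT DRIVEN NUM ALGORITHM IMPLEMENTATION

Let $h=8\ell r$. Every source starts at the rate $s_i^0=1/N$, so $s^0\in\mathcal F$. The nodes then run $12\ell$ stages with independent shifts. Messages carry their stage and step numbers, and a node performs a step as soon as the messages required for it have arrived.

**Algorithm 1: Stage $k$**

1. *Clustering.* Node $u$ starts with the pair formed by the score $\min\{X_u,h\}$ and its identifier. It repeats the following $h$ times: send its best pair to all neighbors, wait for their pairs, subtract one from the received scores, and keep the best pair seen. After one more exchange, each node other than a head selects as parent a neighbor with the same head and a score larger by one. By Lemma 1, this gives cluster trees of depth at most $h$.
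2. *Reporting.* Neighbors exchange their parent choices and the local quantities of Section IV-B or IV-C. Each node sends up its tree the data its head needs to form $\mathcal X_C$, $f_C$ and the ports. There are $O(1)$ items per incident edge and $O(\ell)$ utility samples per source. A node reports completion once its own items are sent and all its children have reported completion. Relays remember where each item came from, so replies can be routed back.
3. *Boundary iteration.* The heads run (6)–(8) for $T$ iterations. A coordinator reaches an attached head through its own tree or through one designated neighbor in that cluster, in at most $h+1$ hops.
4. *Proposal.* The heads return the rounded averages to the sources. Each source forms $s_i^k=s_i^+$ and runs Algorithm 2.

**Algorithm 2: Rate Change in Stage $k$**

1. Source $i$ lowers its rate to $\min\{s_i^{k-1},s_i^k\}$ and then sends $s_i^k$ to its links.
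2. When link $j$ has all its proposals, it checks that $\sum_{i\in\mathcal S_j}s_i^k\le\hat c_j$. If so, it sends a permit to its sources and enters the next stage. Otherwise it stops.
3. When source $i$ has permits from all its links, it sets its rate to $s_i^k$ and enters the next stage.

*Remark 3:* The bounds below concern the total number of messages, and an edge near a head may carry far more than the average. The heads also learn routes, capacities and utility samples from their clusters, and they solve the convex quadratic programs (6). In [3] those data stay private and the local updates are scalar. The algorithm thus trades privacy and local computation for communication.

**Theorem 3:** Under Assumption 1, consider the following two choices.

(a) Use the shared link protocol with $r=\lceil10\,\varepsilon^{-1/2}\rceil$.

(b) If Assumption 2 also holds, use the shared source protocol with $r=\lceil A\,\varepsilon^{-1/4}\rceil$.

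In either case, for arbitrary finite delays, every execution is finite, every message has $O(\ell)$ bits, and the source rates satisfy $Rs\le c$ at all times. The final rates satisfy

$$\mathbb E\,[U(s^*)-U(s)]\le14\,\varepsilon\Lambda .$$

The expected number of messages is

$$O\big(m\,\varepsilon^{-1/2}\ell^4\big)\ \text{ in case (a)},\qquad O_\kappa\big(m\,\varepsilon^{-1/4}\ell^3\big)\ \text{ in case (b)}.$$

*Proof.* We begin with feasibility. Fix a link $j$ and an instant. Let $k$ be the last stage for which $j$ has issued permits, with $k=0$ if there is none. No source of $j$ can yet have raised its rate in stage $k+1$. If $k\ge1$, each of them has already lowered its rate in stage $k$. Its current rate is therefore one of

$$\min\{s_i^{k-1},s_i^k\},\qquad s_i^k,\qquad\min\{s_i^k,s_i^{k+1}\},$$

where the first option is absent for $k=0$. Each of these is at most $s_i^k$. The check in Algorithm 2, or the initialization, bounds the load by $\hat c_j$. All rates lie in $I$, so the rate vector always belongs to $\mathcal F$.

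Each message contains a bounded number of identifiers, counters and grid points of size $H^{O(1)}$. This includes $\sigma_i$, because

$$s_iU_i'(s_i/2)\le4\big(U_i(s_i/2)-U_i(s_i/4)\big)\le8H.$$

The heads reconstruct $a_{vC}$, $u_v$ and $\rho_v$ from the sums they receive. Thus $O(\ell)$ bits suffice. Every computed value is determined by the data and the shifts, and not by the delays.

Call a stage *regular* if no shift exceeds $h$ and $K_v\le8\ell$ for all nodes $v$. By (1), a stage is irregular with probability at most

$$N(e^{-8\ell}+2^{-8\ell})\le2H^{-7}.$$

Let $\mathcal R_k$ be the event that the first $k$ stages are regular. Then $\Pr(\mathcal R_{12\ell})\ge1-H^{-6}$. On $\mathcal R_k$, truncating the shifts has no effect in these stages, and Theorems 1 and 2 show that all their checks succeed.

Put $D_k=\mathbb E[\Delta(s^k)1_{\mathcal R_k}]$. The shifts of a stage are independent of the earlier stages, so the two theorems give

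$$D_{k+1}\le\tfrac34D_k+3\varepsilon\Lambda.$$

Hence

$$D_{12\ell}\le2H^2(3/4)^{12\ell}+12\varepsilon\Lambda\le13\varepsilon\Lambda .$$

Executions outside $\mathcal R_{12\ell}$ add at most $2H^2\cdot H^{-6}\le\varepsilon\Lambda$ to the expected error.

It remains to count messages. In one stage, clustering and proposals cost $O(mh)$, reporting costs $O((m+S\ell)h)$, and the rate change costs $O(m)$. The boundary iteration costs $O(hTP)$, where $P$ is the sum of $k_v$ over all ports.

Always $P\le2m$, so every execution sends $O(mH^4)$ messages. Executions outside $\mathcal R_{12\ell}$ therefore contribute $O(m)$ to the expectation. In a regular stage of either protocol, $P\le2\sum_u(K_u-1)$, where the sum is over all nodes. By (1), this upper bound has expectation at most $20(S+L)/r$. The expected total is thus

$$O\big(\ell^2(m+S\ell)\,r+\ell^2(S+L)\,T\big).$$

In case (a), $r=O(\varepsilon^{-1/2})$ and $T=O(\ell^2\varepsilon^{-1/2})$. In case (b), both are $O_\kappa(\varepsilon^{-1/4})$. Since $S+L\le2m$, the stated bounds follow. ■

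*Remark 4:* Suppose all nodes start together and each message arrives within one time unit, with several messages allowed in transit on an edge. A stage then lasts $O(hT)$. The total time is $O(\ell^4/\varepsilon)$ in case (a) and $O_\kappa(\ell^2/\sqrt\varepsilon)$ in case (b).

## VI. EXAMPLES

We compare the algorithm with periodic communication on two explicit families of networks. A protocol is *periodic* if it runs for a prescribed number of synchronous rounds and every edge carries a message in every round. It may be randomized and may use messages of any length. The proof below uses the standard indistinguishability argument of local computation; see [10].

**Proposition 1:** Suppose a periodic protocol returns feasible rates with $\mathbb E\,\Delta(s)\le\varepsilon\Lambda$ on all networks with weighted linear utilities. Then it sends $\Omega(m/\varepsilon)$ messages on some network. For weighted logarithmic utilities, the corresponding bound is $\Omega(m/\sqrt\varepsilon)$.

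*Proof.* We may assume that $\varepsilon$ is small. Take sources $1,\dots,q$ with $q$ even. For $j<q$, link $j$ has capacity 2 and serves sources $j$ and $j+1$. Use the weights $\omega_q=2$ and $\omega_i=4$ for $1<i<q$. Only $\omega_1$ will vary, and it cannot affect source $i$ in fewer than $2(i-1)$ rounds.

First let $U_i=\omega_is_i$, and let $\tau_j=2-s_j-s_{j+1}\ge0$ be the slacks. For any prices with $p_0=p_q=0$,

$$2\sum_jp_j-U(s)=\sum_jp_j\tau_j+\sum_i(p_{i-1}+p_i-\omega_i)s_i .$$

If $\omega_1=1$, take all link prices equal to 2. The right side is nonnegative and vanishes when the even sources have rate 2. Hence

$$\Delta(s)=s_1+2\sum_j\tau_j\ge2-s_q.$$

If $\omega_1=3$, take the prices $3,1,3,\dots,3$. The right side is nonnegative and vanishes when the odd sources have rate 2. Hence $\Delta(s)\ge s_q$.

With fewer than $2(q-1)$ rounds, $s_q$ has the same law in both instances, so one expected error is at least 1. In both instances $\Lambda\le2q$. Taking the largest even $q<1/(2\varepsilon)$ shows that $\Omega(1/\varepsilon)$ rounds are necessary.

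Next let $U_i=\omega_i\ln s_i$. For $\omega_1=2$, the optimum is $\mathbf 1$, with all link prices equal to 2. For the second instance, put $\theta=1/(8q)$ and $s_i'=1+(-1)^i\theta$. Define

$$p_q=0,\qquad p_{i-1}=\omega_i/s_i'-p_i\quad(i=q,\dots,2),\qquad\omega_1=p_1s_1'.$$

Since $|\omega_i/s_i'-\omega_i|\le8\theta$ for $i\ge2$, all link prices lie in $[1,3]$. All links are full at $s'$, so the optimality conditions show that $s'$ is optimal.

Feasible rates are at most 2, and $-U_i''\ge1/2$ on $(0,2]$ for $i\ge2$. In either instance, therefore,

$$\Delta(s)\ge\frac14\sum_{i\ge2}(s_i-s_i^*)^2.$$

With fewer than $q$ rounds, the rate of each source $i>q/2$ has the same law in both instances. The two expected errors then sum to at least

$$\frac14\cdot\frac q2\cdot\frac{\theta^2}2=\frac1{1024\,q}.$$

Both instances have $\Lambda\le3q$, so the guarantee bounds this sum by $6q\varepsilon$. This is impossible for the largest even $q<1/(79\sqrt\varepsilon)$. Hence $\Omega(\varepsilon^{-1/2})$ rounds are necessary. ■

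These instances satisfy Assumption 1 with $\ell=O(\log(1/\varepsilon))$. Table I summarizes the comparison.

**TABLE I.** Messages per source–link pair, averaged over the network, in the worst case over instances

| Utilities | Any periodic protocol | Theorem 3 (in expectation) |
|---|---|---|
| Concave and nondecreasing (Assumption 1) | $\Omega(\varepsilon^{-1})$ | $\tilde O(\varepsilon^{-1/2})$ |
| Assumptions 1 and 2, fixed $\kappa$ | $\Omega(\varepsilon^{-1/2})$ | $\tilde O(\varepsilon^{-1/4})$ |

## VII. CONCLUSION

We gave an event driven NUM algorithm that respects all capacities under arbitrary finite delays and stops after an explicitly bounded number of short messages. Given bounds on the data, its expected average cost per source–link pair is, up to logarithmic factors, at most the square root of the worst-case cost of periodic communication. This holds for general concave utilities and, with a smaller exponent, for utilities whose relative curvature is bounded above and below. We have not proved that the exponents $1/2$ and $1/4$ are optimal among all asynchronous protocols. It also remains open whether they can be attained on every individual edge, or without revealing local data to cluster heads.
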